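\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{rem}[prop]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\law}{\overset{(law)}{\longrightarrow}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:} }
\newcommand{\step}[1]{\medskip\noindent\emph{#1} }
\newcommand{\QED}{\hfill$\blacksquare$\medskip}

\title{The first rotation time of a chain of Brownian motions\\ in the unit sphere in $\R^n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a polymer of $K$ rods whose directions are i.i.d.\ Brownian motions in the unit sphere $S_{n-1}$, $n\ge2$, and the first time at which one of its beads completes a turn around a fixed axis of codimension 2. For $n=2$, Vakeroudis, Yor and Holcman left open the asymptotics of the mean of this time. If the initial law of the rods has a bounded density and is centered in the plane of rotation, as in equilibrium, we prove that this mean is equivalent to $C(\log K)^{1/4}\exp(-2\sqrt{\log K})$, and we express $C$ through a logarithmic capacity. If the initial law is not centered and its mean does not point towards the axis, as for their stretched chain, the mean time decreases to a positive limit, with an error whose logarithm is of order $-(\log K)^2$. In this second case we also determine the mean rotation time of the free end up to $o(1)$.
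\end{abstract}

\section{Introduction}

This paper takes up the polymer problem which lies behind the Central Limit Theorem (CLT) of Vakeroudis and Yor \cite{VY}. In \cite{VYH}, a planar polymer is modelled by $K$ rods with independent Brownian angles, and two times are considered. One is the time $\tau_K$ which the free end needs to turn around the origin. The other is the first time $\tau_K^*$ at which \emph{some} bead has done so. Its expectation, the Minimum Mean Rotation Time, is simulated in \cite[Section 4.1]{VYH}, where its behavior for large $K$ is stated as an open problem. The CLT alone cannot settle this, since $\tau_K^*$ depends on all the beads, and on distances far below the Gaussian scale.

We answer the question for rods in the sphere $S_{n-1}\subset\R^n$, $n\geq 2$, turning around an axis of codimension 2. The model is set up in Section \ref{sec:model}. The answer depends on the mean $m$ of the initial direction of a rod, projected on the plane of rotation. In Section \ref{sec:centered}, which contains the main result, we assume that $m=0$ and that the initial law has a bounded density. This includes the chain in equilibrium. We prove that:
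\begin{equation}\label{intro}
E[\tau_K^*]\;\underset{K\to\infty}{\sim}\;2\sqrt\pi\,e^{1-\gamma-2\kappa}\,(\log K)^{1/4}\exp\left(-2\sqrt{\log K}\right).
\end{equation}
Here $\gamma$ is Euler's constant, and $\kappa$ is the mean logarithm of the capacity of the set of points around which a certain planar Brownian motion (BM) turns before time 1. We also obtain all the positive moments, and a limit law which shows that $\tau_K^*$ is typically a random negative power of $K$. Thus the mean is carried by rare configurations.

In Section \ref{sec:drift}, we assume that $m\ne0$ and that $m$ does not point towards the axis. This includes the stretched chain of \cite{VYH}. Then $E[\tau_K^*]$ has a positive limit, and the error lies between $e^{-C(\log K)^2}$ and $e^{-c(\log K)^2}$. We also show that $E[\tau_K]-(\log K)/(n-1)$ converges to an explicit constant. This corrects the order $\sqrt K\log K$ proposed in \cite{VYH}. The Appendix contains the proofs of three auxiliary propositions.

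The idea behind (\ref{intro}) is to treat the index of the bead as the time variable. The initial positions of the beads then form a planar random walk, which is killed on a small, slowly varying random set. We need the killing rate to second order, and we get it by following the logarithm of the distance to the axis. That a small planar trap acts through its logarithmic capacity is classical for a fixed trap, see e.g.\ \cite{WHK}. The first order hitting estimates are of the kind found in \cite{ET}. Random walks whose steps evolve in time were studied, with almost sure properties in view, in \cite{BHPS} and, in the plane, in \cite{Hof}.

Some questions remain. We have no closed form for $\kappa$ or for the limit of $E[\tau_K^*]$ when $m\neq0$, and the constants $c$ and $C$ above are not matched. Centered initial laws without a bounded density are not treated.

\section{A presentation of the chain and of its rotation times}\label{sec:model}

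Fix $n\ge2$ and set $\mu=n-1$. Let $\Theta^{(1)},\Theta^{(2)},\dots$ be independent BMs in $S_{n-1}$ with the same initial law $\nu$. As in \cite{VY}, we use Stroock's equation \cite{Str}:
\[
d\Theta^{(k)}_t=\sigma^{0,1}(\Theta^{(k)}_t)\,d\beta^{(k)}_t-\frac\mu2\,\Theta^{(k)}_t\,dt,
\qquad \sigma^{0,1}(\theta)=Id-\theta\theta^{T},
\]
where the $\beta^{(k)}$ are independent BMs in $\R^n$. Let $\Pi:\R^n\to\R^2=\C$ be the projection on the first two coordinates. The axis is the kernel of $\Pi$: a point if $n=2$, a line if $n=3$. One end of the chain is fixed, with projection $x\in\C$. The projection of the $j$-th bead, and the mean direction, are:
\[
X_j(t)=x+\sum_{k=1}^j\Pi\Theta^{(k)}_t,\qquad m=\int\Pi\theta\,\nu(d\theta).
\]

We say that a continuous path $f:[0,t]\to\C$ \emph{turns} if its continuous argument satisfies $|\arg f(s)-\arg f(0)|=2\pi$ for some $s\le t$. A path which meets $0$, where the argument is not defined, is also counted as turning. Turning paths form a closed set for the uniform norm $\|\cdot\|$. This set is invariant under every positive definite matrix, because such a matrix acts on arguments by an increasing map which commutes with the translation by $2\pi$. We define:
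\[
\tau_j=\inf\{t\geq 0: X_j\text{ turns on }[0,t]\},\qquad
\tau_K^*=\min_{1\le j\le K}\tau_j,\qquad \tau^*_\infty=\inf_{j\ge1}\tau_j .
\]
The letters $c,C$ denote positive constants which may depend on $n,\nu,x$.

Summing the equations of the rods $i+1,\dots,j$ and solving, we get:
\begin{equation}\label{sde}
X_j(t)-X_i(t)=e^{-\mu t/2}\left(X_j(0)-X_i(0)+\int_0^te^{\mu s/2}\,dM^{i,j}_s\right),
\end{equation}
where $M^{i,j}$ is a continuous planar martingale with:
\[
d\langle M^{i,j}\rangle_t=\sum_{i<k\le j}Q(\Theta^{(k)}_t)\,dt,\qquad Q(\theta)=Id-(\Pi\theta)(\Pi\theta)^T .
\]
Put $\bar X_j=X_j-E[X_j]$. Hoeffding's inequality at time $t$, and the exponential inequality for continuous martingales after time $t$, give for $i<j$ and $t,u\ge0$:
\begin{equation}\label{subg}
P\Big(\sup_{t\le s\le t+1}|\bar X_j(s)-\bar X_i(s)|>u\sqrt{j-i}\Big)\le Ce^{-cu^2}.
\end{equation}
We shall use the following variant of the CLT of \cite{VY}. Let $W$ be a standard planar BM starting from 0. For any sequence $t_K\to\infty$, locally uniformly in $s\in\R$:
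\begin{equation}\label{clt}
\sqrt{n/K}\;\bar X_K(t_K+s)\;\law\;U_s\equiv e^{-\mu s/2}\,W(e^{\mu s}).
\end{equation}
Indeed, the summands are bounded, the covariances converge to $e^{-\mu|s-s'|/2}Id$, and tightness follows from $E|\bar X_K(t)-\bar X_K(t')|^4\le CK^2|t-t'|^2$. The law of the Ornstein--Uhlenbeck process $U$ has full support in $C([0,1],\C)$. When $\nu$ is uniform we write $P_{eq}$ for $P$; then (\ref{clt}) also holds with $t_K=0$ and $s\ge0$.

Call a path \emph{calm} on an interval if it avoids $0$ there and its argument oscillates by less than $4\pi$. A path which does not turn is calm on every subinterval. The following is proved in Appendix \ref{app:calm}.

\begin{prop}\label{calm}
For all large $j$ and all $u\ge1$:

\noindent a) $P_{eq}(X_j\text{ is calm on }[0,u])\le e^{-cu}$;

\noindent b) $P_{eq}(X_1,\dots,X_j\text{ are all calm on }[0,u])\le j^{-cu}$.
\end{prop}

\section{The first rotation of a centered chain}\label{sec:centered}

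In this section, $m=0$ and $\nu$ has a bounded density with respect to the uniform law. The matrices
\[
V=\int(\Pi\theta)(\Pi\theta)^T\,\nu(d\theta),\qquad \Sigma=V^{-1}-Id
\]
are then positive definite. Let $\mathcal C$ be the space of continuous paths $w:[0,1]\to\C$ with $w(0)=0$, and set:
\[
F=\{(z,w)\in\C\times\mathcal C: z+w\text{ turns}\},\qquad \Gamma(w)=\{z:(z,w)\in F\}.
\]
The set $F$ is a closed cone. The set $\Gamma(w)$ is compact, contains the curve $-w([0,1])$, and lies in $\{|z|\le\|w\|\}$. Hence its logarithmic capacity satisfies $\|w\|/4\le\capa\Gamma(w)\le\|w\|$ (see \cite[Chapter 5]{Ran}). With $B$ a planar BM with covariance matrix $\Sigma$, we may therefore define:
\[
\kappa=E[\log\capa\Gamma(B)],\qquad t_*=2e^{-\gamma-2\kappa}.
\]

\begin{theo}\label{main}
Assume that $\nu$ has a bounded density and that $m=0$. Let $x\in\C$.

\noindent a) For every $\Lambda>0$, as $t\to0$, uniformly for $1/t\le K\le\exp(\Lambda(\log t)^2)$:
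\[
P(\tau_K^*>t)\sim\exp\left(1-\frac{\log K}{\log(t_*/t)}\right).
\]
b) For every $q>0$, as $K\to\infty$:
\[
E[(\tau_K^*)^q]\sim e\sqrt\pi\;t_*^{\,q}\,(q\log K)^{1/4}\exp\left(-2\sqrt{q\log K}\right).
\]
c) With $\mathbf e$ a standard exponential variable, as $K\to\infty$:
\[
\frac{\log(1/\tau_K^*)}{\log K}\;\law\;\frac1{1+\mathbf e}.
\]
\end{theo}

In equilibrium $\Sigma=(n-1)Id$, so that $(n-1)t_*$ is a universal constant.

We prepare the proof. Fix $\Lambda$, on which constants may now depend, and write:
\[
t=\eps^2,\qquad \eps=e^{-a},\qquad N=\exp(5\Lambda a^2).
\]
All the statements below are for $a$ large, and $o(\cdot)$ refers to $a\to\infty$. An event is \emph{negligible} if its probability is $O(e^{-a^3})$. We separate the initial position of a bead from its displacement:
\[
Y_j=V^{-1/2}X_j(0),\qquad D_j(u)=\eps^{-1}V^{-1/2}\big(X_j(\eps^2u)-X_j(0)\big),\quad 0\le u\le1.
\]
Then $P(\tau_K^*>t)=p(K)$, where:
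\[
p(j)=P(J>j),\qquad J=\min\{j\ge1:(Y_j,\eps D_j)\in F\}.
\]
Let $\F_j$ be the $\sigma$-field generated by the whole trajectories of the first $j$ rods, and $\G$ the one generated by the initial directions of all the rods. The index $J$ is an $(\F_j)$-stopping time. The walk $Y$ is $\G$-measurable, and its steps are bounded and centered, with covariance $Id$. We need the following facts about it (see Appendix \ref{app:walk}).

\begin{prop}\label{walk}
The walk $Y$ a.s.\ visits every disc. Moreover, uniformly in its starting point:

\noindent a) for $k\ge5$, $Y_k$ has a density bounded by $C/k$;

\noindent b) if $r\ge1$, $d\ge5$ and $\ell\ge e^ar^2$, then
\[
P(|Y_k|\le r\text{ for some }d\le k\le d+\ell)\le \frac Ca\log\Big(1+\frac\ell d\Big);
\]
c) for $|y|\ge C$, $\ \big|E\log|y+Y_1-Y_0|-\log|y|\big|\le C|y|^{-3}$.
\end{prop}

We also need to know that $\Gamma(B)$ is stable under perturbations. Equip $\C\times\mathcal C$ with the norm $\max(|z|,\|w\|)$. Let $\Gamma^\circ(w)$ be the set of $z$ such that $(z,w)$ is in the interior of $F$. Choose measurably a point $z_0(w)\in\Gamma(w)$ which maximizes the distance from $(z,w)$ to the complement of $F$. Let $\rho(w)$ be the minimum of this distance and 1. The next result is proved in Appendix \ref{app:geom}.

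\begin{prop}\label{geom}
a) $P(\rho(B)<u)\le Ce^{-c/u^2}$ for $u>0$.

\noindent b) For almost every $B$ and every $z\in\Gamma(B)$, an independent planar BM starting from $z$ enters $\Gamma^\circ(B)$ immediately.
\end{prop}

The displacements are described by a CLT with an error bound. As in \cite{VY}, it comes from taking the square root of the bracket in (\ref{sde}).

\begin{prop}\label{coupling}
a) Outside a negligible event, for all $0\le i<j\le N$:
\[
|Y_j-Y_i|+\|D_j-D_i\|\le a^2\sqrt{j-i}.
\]
b) For $j-i\ge e^a$, there is a BM $B^{i,j}$ with covariance $\Sigma$, which is $\F_j$-measurable and independent of $\F_i\vee\G$. Outside a negligible event, for all such pairs with $j\le N$:
\[
\big\|(j-i)^{-1/2}(D_j-D_i)-B^{i,j}\big\|\le e^{-a/4}.
\]
\end{prop}

\pf{Proposition \ref{coupling}}
There are at most $N^2$ pairs, so it is enough to bound the failure probability for each pair by $Ce^{-ca^4}$. Put $d=j-i$. Part a) follows from (\ref{sde}), Hoeffding's inequality and the exponential martingale inequality, since $\langle M^{i,j}\rangle_{\eps^2}\le d\eps^2Id$.

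For b), the martingale $\tilde M_u=(\eps\sqrt d)^{-1}V^{-1/2}M^{i,j}_{\eps^2u}$ has bracket $\int_0^u A_v\,dv$, where:
\[
A_u=\frac1d\sum_{i<k\le j}V^{-1/2}Q(\Theta^{(k)}_{\eps^2u})V^{-1/2},\qquad E[A_0]=\Sigma .
\]
The matrix $A_u$ is singular only if all these rods are parallel, which has probability 0 for each $u$. Set $B^{i,j}=\int\Sigma^{1/2}A^{-1/2}d\tilde M$. By L\'evy's theorem, this is a BM with covariance $\Sigma$ in the time filtration of the rods enlarged at time 0 by $\F_i\vee\G$. It is therefore independent of $\F_i\vee\G$.

By It\^o's formula, $A_u-A_0$ is the sum of a drift $O(\eps^2)$ and of a martingale with bracket $O(\eps^2/d)$. With Hoeffding's inequality for $A_0$, this gives $\sup_{u\le 1}|A_u-\Sigma|\le Ca^2e^{-a/2}$ outside probability $Ce^{-ca^4}$. On that event the bracket of $\tilde M-B^{i,j}$ is at most $Ca^4e^{-a}$. Hence $\|\tilde M-B^{i,j}\|\le a^4e^{-a/2}$ outside probability $Ce^{-ca^4}$. Finally, $d^{-1/2}(D_j-D_i)-\tilde M$ is a drift term, which is at most $C\eps a^2$ by a).
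\QED

Next, we show that $p$ varies slowly. Put $j_0=\lceil a^{20}e^{2a}\rceil$.

\begin{prop}\label{slow}
We have $p(j_0)\to1$. If $e^{2a}\le k\le N/4$ and $a^{-20}k\le d\le k$, then:
\begin{equation}\label{slow1}
p(k)\ge e^{-Ca},\qquad p(k)-p(k+d)\le C\,\frac d{ak}\,p(k).
\end{equation}
\end{prop}

\pf{Proposition \ref{slow}}
Outside a negligible event, $J\le N$ implies:
\begin{equation}\label{near}
|Y_J|\le\eps\|D_J\|\le\eps a^2\sqrt J .
\end{equation}
Let $k_1=\lceil a^{-20}e^{2a}\rceil$. Since $Y_1,\dots,Y_4$ have no atoms, Proposition \ref{walk} a) gives $P(J\le k_1)\le o(1)+Ck_1\eps^2a^4=o(1)$. Proposition \ref{walk} b) with $r=2a^{12}$ gives $P(k_1<J\le j_0)\le C(\log a)/a$. Thus $p(j_0)\to1$.

Now apply Proposition \ref{walk} b) with $r=\eps a^2\sqrt{2k}$, conditionally on $\F_{\lfloor k/2\rfloor}$. For $e^{2a}\le k\le N/2$ and $d$ as in the statement, we obtain:
\begin{equation}\label{slow2}
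p(k)-p(k+d)\le C_1\frac d{ak}\,p(\lfloor k/2\rfloor)+O(e^{-a^3}).
\end{equation}
It follows by induction that $p(2^{i+1})\ge(1-3C_1/a)\,p(2^i)$ for $e^{2a}\le2^i\le N/2$. Indeed, the previous steps and $p(j_0)\to1$ ensure that $p(2^{i-1})\le2p(2^i)$ and that $p(2^i)\ge e^{-Ca}$, which absorbs the last term of (\ref{slow2}). By monotonicity, $p(k)\ge e^{-Ca}$ and $p(\lfloor k/2\rfloor)\le2p(k)$ for $k\le N/4$. Now (\ref{slow2}) yields (\ref{slow1}).
\QED

We come to the main estimate. Define:
\[
\Phi(j)=E\left[\log\frac{|Y_j|}{\eps\sqrt j}-\kappa\;;\;J>j\right],\qquad
a_*=a+\frac{\log2-\gamma}2-\kappa=\frac12\log\frac{t_*}t .
\]

\begin{prop}\label{key}
Let $\eta=a^{-10}$, $\ell=\lfloor\eta j\rfloor$ and $j'=j+\ell$. Uniformly for $j_0\le j\le\exp(4\Lambda a^2)$:

\noindent a) $\Phi(j)=p(j)\,(a_*+o(1))$;

\noindent b) $\Phi(j')-\Phi(j)=-\frac12\,p(j')\log(j'/j)+o\big(\eta\,p(j)/a\big)$.
\end{prop}

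\pf{Proposition \ref{key}}
We have $\ell\ge e^{2a}$. Using (\ref{slow1}) on $O(\log a)$ successive doublings, we get:
\begin{equation}\label{back}
0\le p(\ell)-p(j)\le C\,\frac{\log a}a\,p(j).
\end{equation}
The logarithms integrated below have second moments $O(a^2)$, and $p(j)\ge e^{-Ca}$. By the Cauchy--Schwarz inequality, negligible events may thus be added or removed freely.

\medskip\noindent a) Condition on $\F_\ell$. Outside a negligible event, $|Y_\ell|\le2a^{-3}\sqrt j$. The conditional law of $Y_j/\sqrt j$ then has a bounded density and a bounded second moment, and it converges to the standard Gaussian law. So $\xi=\log(|Y_j|/\sqrt j)$ has a bounded conditional second moment, and its conditional mean tends uniformly to $\frac12E\log(2\mathbf e)=\frac12(\log2-\gamma)$. Therefore:
\[
E[\xi;J>\ell]=p(\ell)\Big(\frac{\log2-\gamma}2+o(1)\Big),\qquad E[\xi^2;J>\ell]\le Cp(\ell).
\]
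By (\ref{back}) and the Cauchy--Schwarz inequality, $E[\xi;\ell<J\le j]=o(p(j))$. Since $\Phi(j)=(a-\kappa)p(j)+E[\xi;J>j]$, this proves a).

\medskip\noindent b) We proceed in four steps.

\step{Step 1: freezing the trap.}
Put $s=\eps\sqrt j\ge a^{10}$, $B=B^{\ell,j}$, $z_0=z_0(B)$ and $\rho=\rho(B)$. The event
\[
\Omega=\{\rho\ge a^{-2},\ \|B\|\le2a^2\}\in\F_j
\]
has a negligible complement. By Proposition \ref{coupling}, outside a negligible event:
\begin{equation}\label{frozen}
\|D_k/\sqrt j-B\|\le3a^{-3}
\end{equation}
for all $j\le k\le j'$. For every $k\ge j$, let $w_k=D_k/\sqrt j$ if (\ref{frozen}) holds, and $w_k=B$ otherwise. Define:
\[
\tilde J=\min\{k\ge j:(Y_k/s,w_k)\in F\},\qquad H=\min\{k\ge j:|Y_k|\le a^3s\},
\]
and $L_k=\log|Y_k/s-z_0|$. Outside a negligible event, $J>j$ implies $\tilde J\wedge(j'+1)=J\wedge(j'+1)$.

On $\Omega$, each set $\Gamma(w_k)$ contains the closed disc with center $z_0$ and radius $\rho$, and lies in $\{|z|\le\|B\|+1\}$. Hence, on $\Omega$, we have $H\le\tilde J<\infty$, and $|Y_k-sz_0|>s\rho\ge a^8$ for $j\le k<\tilde J$. Let $\Psi=L_{\tilde J}$ on $\Omega\cap\{\tilde J>j\}$, and $\Psi=0$ elsewhere. As the steps of $Y$ are bounded:
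\begin{equation}\label{dom}
\log(\rho/2)\le\Psi\le\log(2\|B\|+1),\qquad|\Psi|\le C\log a .
\end{equation}

\step{Step 2: optional stopping.}
Since $B$ is independent of $\F_\ell\vee\G$, each $Y_k$ with $k\ge j$ has a density at most $C/j$ given $\F_\ell$ and $B$. The integral of $|y|^{-3}$ over $\{|y|>a^8\}$ is $2\pi a^{-8}$. So Proposition \ref{walk} c) gives:
\[
\big|E[L_{\tilde J\wedge j'}-L_j\,;\,\Omega,\,J>j]\big|\le Cp(\ell)\,\frac\ell j\,a^{-8}.
\]
The same density bound allows us to move the center back to 0. For $k=j$ and $k=j'$:
\[
E\big[\,|L_k-\log|Y_k/s||\,;J>\ell\big]\le E\left[\frac{s|z_0|}{|Y_k|}+\frac{s|z_0|}{|Y_k-sz_0|}\,;J>\ell\right]\le C\eps\,p(\ell).
\]
Splitting according to whether $J>j'$ or not, we deduce:
\[
\Phi(j')+\frac12\,p(j')\log\frac{j'}j-\Phi(j)=-E[\Psi-\kappa\,;\,j<J\le j']+O(\eta a^{-8}p(j)).
\]
It remains to prove that:
\begin{equation}\label{goal}
E[\Psi-\kappa\,;\,j<J\le j']=o(\eta\,p(j)/a).
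\end{equation}

\step{Step 3: an event independent of the trap.}
Let $\mathcal A=\{J>\ell,\ j<H\le j'\}$. This event belongs to $\F_\ell\vee\G$ and to $\F_H$. By Proposition \ref{walk} b), $P(\mathcal A)\le C\eta\,p(j)/a$. We claim that:
\begin{equation}\label{sym}
P\big(\mathcal A\,\triangle\,\{j<J\le j'\}\big)\le C\eta\,p(j)\,\frac{\log a}{a^2}.
\end{equation}
Up to a negligible event, the symmetric difference is covered by the three events:
\[
\{J>\ell,\ H=j\},\qquad\{\ell<J\le j,\ H\le j'\},\qquad\mathcal A\cap\Omega\cap\{\tilde J>j'\}.
\]
The first has probability at most $Ca^6\eps^2p(\ell)$, by Proposition \ref{walk} a).

For the second, put $d_i=2^i\lceil\ell/a\rceil$, and let $I=O(\log a)$ be the last index with $d_I\le j/2$. Proposition \ref{walk} b) gives $P(H\le j'\mid\F_{j-d_i})\le C\ell/(ad_i)$. With (\ref{slow1}) and (\ref{back}), we get, for $0\le i<I$:
\begin{align*}
P(j-d_0<J\le j)&\le Cp(j)\,\frac\eta{a^2},\\
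P(j-d_{i+1}<J\le j-d_i,\ H\le j')&\le Cp(j)\,\frac{d_i}{aj}\,\frac\ell{ad_i}\le Cp(j)\,\frac\eta{a^2},\\
P(\ell<J\le j-d_I,\ H\le j')&\le Cp(j)\,\frac{\log a}a\,\frac\eta a .
\end{align*}
The sum of these bounds has the required order.

For the third, Proposition \ref{walk} b) gives $P(J>\ell,\ j'-d_0\le H\le j')\le Cp(j)\eta/a^2$. So it is enough to show that, on $\mathcal A\cap\Omega$:
\begin{equation}\label{quick}
P(\tilde J>H+d_0\mid\F_H)\le C(\log a)/a .
\end{equation}
For $k\ge H$, the process $L_{k\wedge\tilde J}+3\log a$ is nonnegative, and it starts below $7\log a$. By Proposition \ref{walk} a) and c), its expected drift over $d_0$ steps is at most $Ca^{-8}\log d_0\le Ca^{-6}$. By Markov's inequality, it exceeds $a/2$ at $k=H+d_0$ with conditional probability at most $C(\log a)/a$. On the other hand:
\[
P(L_{H+d_0}\le a/2\mid\F_H)\le Cs^2e^a/d_0\le Ca^{11}e^{-a}.
\]
This proves (\ref{quick}), hence (\ref{sym}).

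By (\ref{dom}), (\ref{sym}) and the bound on $P(\mathcal A)$, the estimate (\ref{goal}) will follow if we show that $E[\Psi\mid\mathcal A]\to\kappa$ along every sequence of pairs $(a,j)$ with $a\to\infty$ and $P(\mathcal A)>0$.

\step{Step 4: the capacity.}
We work under $P(\cdot\mid\mathcal A)$. Then $B$ is still a BM with covariance $\Sigma$, independent of $Y$. By (\ref{dom}) and Proposition \ref{geom} a), $|\Psi|$ is dominated by a fixed integrable function of $B$.

Fix $R>2$, and let $H_R$ be the first $k\ge H$ with $|Y_k|\le Rs$. Since $\mathcal A\in\F_H$, the steps after $H_R$ keep their original law. By Donsker's theorem, along a subsequence, the process $u\mapsto Y_{H_R+\lfloor s^2u\rfloor}/s$ converges in law to a standard planar BM $W'$, which starts on the circle of radius $R$ and is independent of $B$. We may realize this convergence almost surely, with $B$ fixed. Let $\zeta$ be the hitting time of $\Gamma(B)$ by $W'$.

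Suppose that $\|B\|\le R/2$, so that $\tilde J\ge H_R$ for large $a$. Recall that $w_k\to B$ uniformly in $k$. As $F$ is closed, $\liminf(\tilde J-H_R)/s^2\ge\zeta$. Conversely, $\limsup(\tilde J-H_R)/s^2\le u$ whenever $W'_u\in\Gamma^\circ(B)$. By Proposition \ref{geom} b) and the strong Markov property, the infimum of such $u$ is $\zeta$. Consequently:
\[
\Psi\longrightarrow\log|W'_\zeta-z_0|\qquad\text{on }\{\|B\|\le R/2\}.
\]

Let $g$ be the Green function, with pole at infinity, of the unbounded component of $\C\setminus\Gamma(B)$. We have $g(y)=\log|y|-\log\capa\Gamma(B)+o(1)$ as $|y|\to\infty$ \cite[Theorem 5.2.1]{Ran}. Since $z_0$ is interior to $\Gamma(B)$, the function $\log|y-z_0|-g(y)$ is bounded and harmonic in this component. Moreover $g$ vanishes on the boundary, all of whose points are regular. Thus, given $B$, for $|y|>\|B\|$:
\[
E_y\log|W'_\zeta-z_0|=\log|y-z_0|-g(y)\underset{|y|\to\infty}{\longrightarrow}\log\capa\Gamma(B).
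\]
We let $a\to\infty$, and then $R\to\infty$. By dominated convergence, every limit point of $E[\Psi\mid\mathcal A]$ equals $\kappa$. This proves (\ref{goal}).
\QED

\pf{Theorem \ref{main}}
a) The range of $K$ is $e^{2a}\le K\le\exp(4\Lambda a^2)$. If $K\le j_0$, both sides tend to 1. For larger $K$, note that $p(j')=p(j)(1+O(\eta/a))$ by (\ref{slow1}). Dividing Proposition \ref{key} b) by Proposition \ref{key} a), we obtain:
\[
\log\frac{\Phi(j')}{\Phi(j)}=-\left(\frac1{2a_*}+o(a^{-2})\right)\log\frac{j'}j .
\]
We sum this along the sequence $j_0,j_0',j_0'',\dots$, up to its last term $j\le K$. Since $\log K=O(a^2)$, the errors add up to $o(1)$. Now $\Phi(j)\sim a\,p(K)$, $\Phi(j_0)\sim a$ and $\log j_0\sim2a_*$. Hence:
\[
\log p(K)=1-\frac{\log K}{2a_*}+o(1).
\]

\noindent b) Put $L=\log K$ and $v_0=\sqrt{L/q}$. In $\int_0^\infty qt^{q-1}P(\tau_K^*>t)\,dt$, we change variables $t=t_*e^{-v}$. By a) and Laplace's method, the range $v_0/6\le v\le6v_0$ contributes:
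\[
(1+o(1))\,e\,q\,t_*^{\,q}\int_{v_0/6}^{6v_0}e^{-qv-L/v}\,dv\;\sim\;e\sqrt\pi\,t_*^{\,q}\,(qL)^{1/4}e^{-2\sqrt{qL}}.
\]
The range $v>6v_0$ contributes $O(e^{-6\sqrt{qL}})$. For the remaining range, fix a large $j$. As $\nu$ has a bounded density, Proposition \ref{calm} a) shows that $\tau_j$ has all its moments. Since $\tau_K^*\le\tau_j$ for $K\geq j$, the range $v<v_0/6$ contributes at most:
\[
E[\tau_j^{2q}]^{1/2}\,P(\tau_K^*>t_*e^{-v_0/6})^{1/2}=O(e^{-3\sqrt{qL}}).
\]

\noindent c) By a), $P(\tau_K^*>K^{-1/y})\to e^{1-y}$ for every $y\ge1$.
\QED

\section{The first rotation of a chain with a mean direction}\label{sec:drift}

We now suppose that $m\ne0$; after a rotation of the plane, $m>0$. We also assume that $\re x\ge0$, which is the meaning of ``$m$ does not point towards the axis''. The law $\nu$ is otherwise arbitrary. The stretched chain is the case where $\nu$ is the Dirac mass at $(1,0,\dots,0)$. Let $T$ be the first time at which the planar BM $1+W$ has turned.

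\begin{theo}\label{drift}
Assume that $m>0$ and $\re x\ge0$.

\noindent a) We have $0<E[\tau^*_\infty]<\infty$ and, for all large $K$:
\[
e^{-C(\log K)^2}\le E[\tau_K^*]-E[\tau^*_\infty]\le e^{-c(\log K)^2}.
\]
b) As $K\to\infty$, $\ (n-1)\tau_K-\log(nm^2K)\law\log T$, and:
\[
E[\tau_K]=\frac{\log(nm^2K)+E[\log T]}{n-1}+o(1).
\]
\end{theo}

\pf{Theorem \ref{drift}}
Put $t_j=\mu^{-1}\log(nm^2j)$, so that $E[X_j(t)]=x+\sqrt{j/n}\,e^{\mu(t_j-t)/2}$. A bead cannot turn while it stays in the open right half-plane. Applying (\ref{subg}) on unit intervals, we get for $u\ge0$:
\begin{equation}\label{early}
P(\tau_j\le t_j-u)\le P\big(\re X_j(t)\le0\text{ for some }0\le t\le t_j-u\big)\le C\exp(-ce^{\mu u}).
\end{equation}
The spectral gap of BM in $S_{n-1}$ is $\mu/2$. So for $t\ge1$, the density of $\Theta^{(1)}_t$ with respect to the uniform law has squared $L^2$ norm at most $1+Ce^{-\mu t}$. The joint density of the first $j$ rods at time $t_j$ is therefore bounded in $L^2$, uniformly for large $j$. The Markov property, the Cauchy--Schwarz inequality and Proposition \ref{calm} give, for large $j$ and $u\ge1$:
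\begin{equation}\label{late}
P(\tau_j>t_j+u)\le Ce^{-cu},\qquad P(\tau_j^*>t_j+u)\le Cj^{-cu}.
\end{equation}

\noindent a) Finiteness follows from (\ref{late}). By (\ref{early}) and the Borel--Cantelli lemma, $\tau_j\to\infty$ a.s. The walk $\re X_j(0)$ has a positive drift, so with positive probability it is positive for all $j\ge1$. On this event every $\tau_j$ is positive, and hence so is $\tau^*_\infty$.

For the upper bound, write:
\[
E[\tau_K^*]-E[\tau^*_\infty]=\int_0^\infty P(\tau^*_\infty\le t<\tau_K^*)\,dt,
\]
and put $s_K=(\log K)/(2\mu)$. For $t\le s_K$, by (\ref{early}), the integrand is at most:
\[
\sum_{j>K}P(\tau_j\le s_K)\le C\sum_{j>K}e^{-cj/\sqrt K}\le C\sqrt K\,e^{-c\sqrt K}.
\]
For $t>s_K$, we bound it by $P(\tau_j^*>t)$ with $j=\lfloor K^{1/4}\rfloor$. Since $s_K-t_j\ge c\log K$, (\ref{late}) bounds this part of the integral by $Ce^{-c(\log K)^2}$.

For the lower bound, we consider, for integers $i,l\ge0$, the events:
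\[
A_{i,l}=\{\re(X_k(t)-x)\ge m/2\ \text{ for }2^i\le k\le2^{i+1},\ l\le t\le l+1\}.
\]
We first check that $\inf_{i,l}P(A_{i,l})>0$. By (\ref{subg}) and Doob's inequality in the index $k$, there is $u_0$ such that, with probability at least $1/2$, $|\bar X_k(t)-\bar X_{2^i}(t)|\le u_02^{i/2}$ on the whole of this range. The projected rods are independent and have positive means, so:
\[
P(A_{i,l})\ge\tfrac12P\big(\re(X_{2^i}-x)>(u_0+1)2^{i/2}\text{ on }[l,l+1]\big).
\]
When $i\to\infty$, the last probability tends to 1 if $l$ stays bounded, by (\ref{subg}). It stays bounded below if $l\to\infty$, by (\ref{clt}). For fixed $i$, it suffices that each of the first $2^{i+1}$ rods keeps its first coordinate above $m/2$ on $[l,l+1]$. This has positive probability for $l=0$, because $\nu(\theta_1\ge m)>0$. Its probability is bounded below for $l\ge1$, because the heat kernel is.

The first coordinate of a rod is a continuous strong Markov process on $[-1,1]$. It is stochastically monotone, as one sees by merging two copies when they meet. By the quantile construction, its values at finitely many times are increasing functions of independent uniform variables. Harris' inequality \cite{Har} states that increasing events of independent variables are positively correlated. It applies to the closed increasing events $A_{i,l}$ after approximation by finite sets of times. Hence, for $K\geq2$ and $t\ge1$:
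\begin{equation}\label{fkg}
P(\tau_K^*>t)\ge\prod_{2^i\le K,\ l\le t}P(A_{i,l})\ge e^{-Ct\log K}.
\end{equation}
Now let $j=K+K^3$. By (\ref{clt}), with probability at least $c$, the path
\[
u\mapsto K^{-3/2}(X_j-X_K)(t_{K^3}+u),\qquad 0\le u\le1,
\]
is within distance 1 of $u\mapsto4e^{6\pi iu}$. This event is independent of the first $K$ rods. Since $|X_K|\le|x|+K$, it implies for large $K$ that $X_j$ is not calm on $[t_{K^3},t_{K^3}+1]$, so that $\tau^*_\infty\le t_{K^3}+1$. With (\ref{fkg}), we conclude:
\[
E[\tau_K^*]-E[\tau^*_\infty]\ge c\,P(\tau_K^*>t_{K^3}+2)\ge e^{-C(\log K)^2}.
\]

\noindent b) By (\ref{clt}), locally uniformly in $s\in\R$:
\[
\sqrt{n/K}\,X_K(t_K+s)\;\law\;e^{-\mu s/2}\big(1+W(e^{\mu s})\big).
\]
Take $u$ large. By (\ref{early}), with probability close to 1, $X_K$ stays in the right half-plane until time $t_K-u$, and so does the limit process until time $-u$. Up to these times their continuous arguments are the principal ones. Also, $\arg X_K(0)\to0$ by the Law of Large Numbers. The limit process avoids 0. Its argument is a time-changed BM, so it leaves $[-2\pi,2\pi]$ immediately after reaching the boundary. The continuous mapping theorem, followed by $u\to\infty$, gives $\mu(\tau_K-t_K)\law\log T$. By (\ref{early}) and (\ref{late}), the variables $\tau_K-t_K$ are uniformly integrable for large $K$, so their means converge as well.
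\QED

\begin{rem}\textbf{(The Mean Rotation Time in the plane)}
\upshape From Bougerol's identity one has, see \cite[(62)--(63)]{VYH}:
\[
E[\log T]=\log2+\gamma+2\int_0^\infty\frac{\log\sinh(2\pi z)}{\cosh(\pi z/2)}\,dz .
\]
For $n=2$, Theorem \ref{drift} b) reads $E[\tau_K]=2\log(m\sqrt K)+Q_0+o(1)$, where $Q_0=\log2+E[\log T]$ is the constant of \cite[(65)]{VYH}. The reduction to $T$ and this constant are due to \cite{VYH}. However, the approximation \cite[(70)]{VYH} multiplies this expression by $\sqrt K/4$. The theorem shows that the correct factor is 1; in particular, the dilation of space by $\sqrt K$ in the CLT has no effect on rotation times.
\end{rem}

\appendix
\section{Appendix}

\subsection{Estimates for the planar random walk}\label{app:walk}

\pf{Proposition \ref{walk}}
Under the uniform law, the characteristic function of $\Pi\theta$ is $O(|y|^{-1/2})$. Its fifth power is integrable on $\R^2$, so a sum of five copies has a bounded density. As $\nu$ has a bounded density, so does $Y_5$. The local limit theorem \cite[Theorem 19.1]{BR} then states that the density of $(Y_k-Y_0)/\sqrt k$ converges uniformly to the standard Gaussian density. This gives a) and, by the Chung--Fuchs criterion, recurrence.

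For b), count the indices $k\in[d,d+2\ell]$ with $|Y_k|\le2r$. By a), their expected number is at most $Cr^2\log(1+\ell/d)$. Given a first visit to $\{|y|\le r\}$ during $[d,d+\ell]$, the local limit theorem shows that it is at least $\sum_{Cr^2\le k\le\ell}cr^2/k\ge cr^2a$. Dividing the two bounds gives b).

Part c) is Taylor's formula. The first order term vanishes because the steps are centered. The second order term vanishes because their covariance is $Id$ and $\log|y|$ is harmonic.
\QED

\subsection{The set of points around which a Brownian motion turns}\label{app:geom}

\pf{Proposition \ref{geom}}
For an interval $I\subset[0,1]$, let $\lambda(I)$ be the supremum of the $\lambda>0$ with the following property (and 0 if there is none). There are $z\in\C$ and a subinterval of $I$ on which $|z+B|>\lambda|I|^{1/2}$ and the argument of $z+B$ changes by more than $5\pi$.

A perturbation of size at most $\lambda|I|^{1/2}$ modifies this change by less than $\pi$, so the perturbed path is not calm, and it turns. Thus $(z,B)$ is at distance at least $\lambda|I|^{1/2}/2$ from the complement of $F$. Also, $-z$ lies in the convex hull of $B(I)$.

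The variable $\lambda(I)$ depends only on the increments of $B$ in $I$, and its law does not depend on $I$. By the support theorem, $p_1=P(\lambda(I)\le1)<1$. Splitting $[0,1]$ into $k$ equal parts, we get $P(\lambda([0,1])\le k^{-1/2})\le p_1^k$. This proves a), and shows that $\lambda(I)>0$ a.s.

For b), we show that every $z\in\Gamma(B)$ has the following property. For some $\delta>0$ and arbitrarily small $r$, the set $\Gamma^\circ(B)\cap\{|y-z|<r\}$ contains a disc of radius $\delta r$. A BM starting from $z$ is in such a disc at time $r^2$ with probability bounded below, so Blumenthal's 0--1 law then gives b).

Suppose first that $z\notin-B([0,1])$. For some $u>0$, the increment $\varphi(z)$ of the argument of $z+B$ on $[0,u]$ is $\pm2\pi$. Near $z$, the function $\varphi(y)$ is a branch of $\arg(1+B_u/y)$. Its gradient does not vanish, because $B$ never returns to 0. So $\Gamma^\circ(B)$ contains a small cone with vertex $z$, on which $|\varphi|>2\pi$.

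It remains to treat all the points $z=-B_u$ simultaneously. Let $\omega(I)=|I|^{-1/2}\operatorname{diam}B(I)$. Consider nested closed dyadic intervals $[0,1]=I_0\supset\dots\supset I_k$ with $|I_i|=2^{-i}$, and let $I_i'$ be the other half of $I_{i-1}$. The increments of $B$ in $I_1',\dots,I_k',I_k$ are independent. Hence, for $\lambda_0$ small and $C_0$ large, outside probability $2\cdot4^{-k}$:
\[
\#\{i\le k:\lambda(I_i')>\lambda_0\}\ge\frac k2,\qquad\omega(I_k)+\sum_{i=1}^k\omega(I_i')\le C_0k .
\]
There are $2^k$ such sequences, so a.s.\ this holds for all of them when $k$ is large. Summing the inequalities $\omega(I_{i-1})\le2^{-1/2}(\omega(I_i)+\omega(I_i'))$, we find $\sum_{i=1}^k\omega(I_{i-1})\le3C_0k$. So at least $k/4$ indices $i\le k$ satisfy both $\lambda(I_i')>\lambda_0$ and $\omega(I_{i-1})\le12C_0$.

Take the intervals which contain $u$. For each of the infinitely many such indices $i$, the set $\Gamma^\circ(B)$ contains an open disc of radius $\lambda_02^{-i/2}/2$, whose center is within $12C_02^{-(i-1)/2}$ of $-B_u$. This is the required property.
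\QED

\subsection{Long intervals without a rotation}\label{app:calm}

\pf{Proposition \ref{calm}}
We work under $P_{eq}$, and begin with $u=1$. Let $\mathcal O$ be the open ball of radius 1 in $C([0,1],\C)$ around the path $t\mapsto4e^{6\pi it}$. The sum of a path in $\mathcal O$ and a path of norm at most 2 is not calm. By (\ref{clt}), there is $p_0>0$ such that $(X_j-X_i)/\sqrt{j-i}\in\mathcal O$ with probability at least $p_0$, when $j-i$ is large. Taking $i=0$ gives a) for $u=1$.

For b), let $b$ be a large integer and, for $i\ge1$:
\[
\Delta_i=\frac{X_{b^i}-X_{b^{i-1}}}{\sqrt{b^i-b^{i-1}}},\qquad R_i=\frac{\|X_{b^{i-1}}\|}{\sqrt{b^i-b^{i-1}}}.
\]
If $R_i\le2$ and $\Delta_i\in\mathcal O$, then $X_{b^i}$ is not calm. Summing a geometric series, we have:
\[
\sum_{i\le k}R_i\le Cb^{-1/2}\Big(1+\sum_{i\le k}\|\Delta_i\|\Big).
\]
The $\Delta_i$ are independent, and $E[e^{\|\Delta_i\|}]\le C$ by (\ref{subg}), with $C$ independent of $b$. We may thus fix $b$ so that $\sum_{i\le k}R_i\le k$ outside probability $e^{-k}$. On this event, at least $k/2$ indices $i\le k$ satisfy $R_i\le2$. Since $\Delta_i$ is independent of the first $b^{i-1}$ rods, which determine $R_i$, each such index gives a new trial with success probability at least $p_0$. Hence:
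\[
P_{eq}(X_1,\dots,X_{b^k}\text{ are all calm on }[0,1])\le e^{-k}+(1-p_0)^{k/2}.
\]
This is b) for $u=1$.

We pass to long intervals by hypercontractivity, as in the checkerboard estimates of \cite{GRS}. By \cite{Wei,MW}, there is $h>0$ such that the heat semigroup of $S_{n-1}$ at time $h$ is a contraction from $L^{4/3}$ to $L^4$ of the uniform law. By Minkowski's integral inequality, the same is true of the heat semigroup $P_h$ of $(S_{n-1})^j$, for every $j$.

Let $A$ be an event which depends on the first $j$ rods during $[0,1]$, and set $G_Af(y)=E_y[\mathbf 1_Af(\Theta^{(1)}_1,\dots,\Theta^{(j)}_1)]$. Jensen's and H\"older's inequalities give $\|G_Af\|_{4/3}\le P_{eq}(A)^{1/2}\|f\|_4$. So the probability that $A$ occurs on each of $k$ unit intervals, separated by gaps of length $h$, is at most:
\[
\|(P_hG_A)^k\mathbf 1\|_4\le P_{eq}(A)^{k/2}.
\]
For $u\ge1$, the interval $[0,u]$ contains at least $u/(2+2h)$ such unit intervals. This proves a) and b) for all $u\geq1$.
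\QED

\end{document}
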